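# Cospectral and Nilpotent Upper Hessenberg Bohemians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many $n\times n$ upper Hessenberg Bohemians with unit subdiagonal can share one characteristic polynomial. For any fixed population of at least two integers, the proportion is at most $\exp(-c\,n^{3/2}\sqrt{\log n})$. When the population contains $0$, this is sharp up to the constant $c$. When the population is also symmetric about $0$, as $\{-1,0,+1\}$ is, the nilpotent matrices attain this order. More generally, for such populations, zero is an eigenvalue of algebraic multiplicity at least $m$ with probability $\exp(-\Theta(n\sqrt{m\log 2m}))$, uniformly for $1\le m\le n$. For the population $\{-1,+1\}$, nilpotent matrices exist exactly when $n+2$ is a power of two.

**Key words.** upper Hessenberg, Bohemians, characteristic polynomial, nilpotent matrices, stable matrices, anticoncentration

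**AMS subject classifications.** 15B36, 11C20, 60B20

## 1. Introduction

A family of matrices is **Bohemian** when its free entries are drawn from a fixed finite set, the *population*. Chan, Corless, Gonzalez-Vega, Sendra, Sendra and Thornton [4, 5] studied the upper Hessenberg families, chiefly with population $\{-1,0,+1\}$. They showed that the largest possible characteristic height grows exponentially with the dimension. They also showed that distinct *Toeplitz* members with unit subdiagonal have distinct characteristic polynomials.

That second result suggests a question which does not seem to have been asked. Without the Toeplitz condition, how large can a class of matrices with the same characteristic polynomial be? One such class is of independent interest. An integer matrix has all its eigenvalues inside the unit circle (it is *Type II stable*, in the language of [5]) exactly when it is nilpotent. The nilpotent matrices were counted by computer in small dimensions [4], but the growth of their number was left undetermined.

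For the population $\{-1,0,+1\}$, the easy bounds are far apart. The last column can be recovered from the other columns and the characteristic polynomial, so a class contains a proportion at most $3^{-n}$ of the family. In the other direction, the height bound of [5] and the pigeonhole principle guarantee only a proportion $e^{-O(n^2)}$. We show that the largest class and the nilpotent class both contain
$$
3^{\,n(n+1)/2-\Theta(n^{3/2}\sqrt{\log n})}
$$
matrices. Thus the logarithm of the number of Type II stable matrices is asymptotic to the logarithm of the size of the whole family.

The nearest results that we know are Blattner's enumeration of the nilpotent *tridiagonal* matrices with entries in $\{-1,0,+1\}$ [2], and the large deviation bounds for the corank of *unstructured* random matrices [10, 16]. Section 5 discusses these and other related work.

We start from a formula that cuts a Hessenberg matrix in two, and use it to bound the probability of any prescribed remainder of the characteristic polynomial (Theorem 3.2). We then turn to matrices whose first few diagonals vanish. These have small characteristic height, and they supply the matching lower bounds (Theorems 4.2 and 4.3).

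## 2. Notation

Throughout, $P\subset\mathbb Z$ is a finite population with $p=\#P\ge2$ elements, and $B$ is the largest absolute value of an element of $P$. We consider matrices
$$
\mathbf H_n=\begin{bmatrix}
h_{1,1}&h_{1,2}&\cdots&h_{1,n}\\
1&h_{2,2}&\cdots&h_{2,n}\\
&\ddots&\ddots&\vdots\\
&&1&h_{n,n}
\end{bmatrix},\qquad h_{i,j}\in P .
$$
We write $Q_k(z)$ and $R_k(z)$ for the characteristic polynomials of the leading and the trailing $k\times k$ principal submatrices, with $Q_0=R_0=1$. Thus $Q_n=\det(z\mathbf I-\mathbf H_n)$. The *characteristic height* of $\mathbf H_n$ is the largest absolute value of a coefficient of $Q_n$.

**Definition 2.1.** The set of all these $p^{n(n+1)/2}$ matrices is $\mathcal H^{n\times n}(P)$. Unless we say otherwise, $\mathbf H_n$ is chosen uniformly at random from it.

**Definition 2.2.** If $0\in P$ and $K\ge1$, then $\mathcal Z_K^{n\times n}(P)$ is the subset in which $h_{i,j}=0$ for $0\le j-i<K$. The case $K=1$ is the zero diagonal family of [5].

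Logarithms are natural. The positive constants $c,C,c_1,c_2$, and those implied by $\Theta$, depend only on $P$. The values of $c$ and $C$ may change from line to line. We write $|\cdot|$ for the Euclidean norm, and $\|\theta\|$ for the distance from $\theta\in\mathbb T=\mathbb R/\mathbb Z$ to $0$. The variance of a uniform element of $P$ is $\sigma^2$.

We use two published inequalities. The first is a case of a small ball estimate of Latała, Mankiewicz, Oleszkiewicz and Tomczak-Jaegermann; see [17, Corollary 2.4].

**Proposition 2.3.** *Let $\mathbf V$ be a real $d\times N$ matrix with $\mathbf V\mathbf V^T=\mathbf I_d$, and let $h$ be uniform on $P^N$. For every $y\in\mathbb R^d$,*
$$\Pr\big(|\mathbf Vh-y|^2<\sigma^2d/4\big)\le 2e^{-cd}.$$

The second is a consequence of Borell's reverse hypercontractive inequality [3]; see [15, Theorem 3.4].

**Proposition 2.4.** *Let $u$ be uniform on $\{0,1\}^N$, and obtain $u'$ by flipping each coordinate of $u$ independently with probability $\varepsilon\in(0,1/2)$. If $S,S'\subseteq\{0,1\}^N$ both have density $\alpha$, then*
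$$\Pr(u\in S,\ u'\in S')\ge\alpha^{1/\varepsilon}.$$

We also use the following union bound. Suppose that $N$ events are revealed in turn, each with conditional probability at most $\alpha\le1$ given the past. Then
$$
\Pr(\text{at least }x\text{ of them occur})\le 2^N\alpha^x. \tag{2.1}
$$

## 3. Upper Hessenberg Matrices

Expanding along the last column of a leading block, or the first row of a trailing block, gives the familiar recurrences (see [5])
$$
Q_i=zQ_{i-1}-\sum_{k=0}^{i-1}h_{k+1,i}\,Q_k, \tag{3.1}
$$
$$
R_j=zR_{j-1}-\sum_{k=0}^{j-1}h_{n-j+1,n-k}\,R_k. \tag{3.2}
$$

**Proposition 3.1.** *If $r+t=n$ with $r,t\ge1$, then*
$$
Q_n=Q_rR_t-\sum_{i=0}^{r-1}\sum_{j=0}^{t-1}h_{i+1,n-j}\,Q_iR_j. \tag{3.3}
$$

*Proof.* By (3.1) and induction, $Q_n$ is a sum over all families of disjoint intervals in $\{1,\dots,n\}$. Each interval $[a,b]$ contributes a factor $-h_{a,b}$, and each uncovered point contributes a factor $z$. The families in which no interval contains both $r$ and $r+1$ give $Q_rR_t$. Every other family has exactly one such interval $[i+1,n-j]$, and these families give the double sum. ∎

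The entries $h_{i+1,n-j}$ in (3.3) form the upper right $r\times t$ *corner* of $\mathbf H_n$. The corner and the two diagonal blocks are independent.

**Theorem 3.2.** *Let $P\subset\mathbb Z$ be finite with $\#P\ge2$. There is $c>0$ such that, for all $1\le m\le n$, every monic $g\in\mathbb Z[z]$ of degree $m$ and every $f\in\mathbb Z[z]$,*
$$
\Pr(Q_n\equiv f \bmod g)\le\exp\big(-c\,n\sqrt{m\log 2m}\big).
$$

The proof takes four lemmas. The first deals with bounded $m$, and the other three with large $m$.

### 3.1. The value at one point

**Lemma 3.3.** *For all $n\ge1$ and $\lambda,w\in\mathbb C$, we have $\Pr(Q_n(\lambda)=w)\le e^{-cn}$.*

*Proof.* The entry $h_{1,n}$ occurs in $Q_n$ with coefficient $-1$, so the probability is at most $1/p$. We may therefore assume that $n$ is large.

Put $x_k=Q_k(\lambda)$ and $S_k=\sum_{i\le k}|x_i|^2\ge1$. Condition on the first $k-1$ columns, and let $\mu$ be the conditional mean of $x_k$. By (3.1),
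$$
\mathbb E|x_k|^2=|\mu|^2+\sigma^2S_{k-1},\qquad \mathbb E|x_k|^4\le C\big(|\mu|^4+S_{k-1}^2\big).
$$
Put $\beta=\sigma^2/2$. By the Paley–Zygmund inequality, $|x_k|^2\ge\beta S_{k-1}$ with conditional probability at least $c$. By Chernoff's bound, at least $cn$ indices $k<n$ have this property, except with probability $e^{-cn}$.

Each such index multiplies the sum $S$ by at least $1+\beta$. So if $k<k'$ are two such indices with $a$ others between them, then $|x_{k'}|^2\ge\beta(1+\beta)^a|x_k|^2$. Thinning by a constant factor leaves $cn$ nonzero numbers $x_k$, each at least $2B+1$ times the previous one in modulus.

The combinations of these numbers with coefficients in $P$ are all distinct. Fix every entry of the last column except those that multiply these numbers in (3.1). At most one choice of the remaining entries gives $x_n=w$, so this has conditional probability at most $p^{-cn}$. ∎

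### 3.2. Passing to the circle

For the rest of Section 3, $m$ is larger than a constant depending only on $P$, and $n\ge m$. Put
$$
r=\lceil n/2\rceil,\quad t=\lfloor n/2\rfloor,\quad d=\big\lceil\sqrt{m\log m}\,\big\rceil,\quad \ell=\lfloor m/8\rfloor,\quad \eta=m^{-2}.
$$
Note that $d\le\ell\le t/4$.

Let $\xi:\mathbb Z[z]\to\mathbb T$ be a random additive map that vanishes on the multiples of $g$. We take $\xi(1),\xi(z),\dots,\xi(z^{m-1})$ to be independent and uniform, and independent of $\mathbf H_n$. Thus $\xi$ is a uniform element of a group isomorphic to $\mathbb T^m$.

The values of $\xi$ at any linearly independent integer polynomials of degree less than $m$ are independent and uniform, because every nontrivial Fourier coefficient of their joint law vanishes.

We will study the $r\times t$ array with entries $\xi(Q_iR_j)$. Lemma 3.4 shows that if the corner sum in (3.3) is concentrated, then for many $\xi$ nearly all entries of this array are tiny. Lemmas 3.6 and 3.7 show that the recurrences (3.1) and (3.2) make this very unlikely. The first step uses the level set method of Halász [9].

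**Lemma 3.4.** *Let $F_1,\dots,F_N\in\mathbb Z[z]$ be fixed, and let $h$ be uniform on $P^N$. Suppose that $\sum_\nu h_\nu F_\nu$ lies in some residue class modulo $g$ with probability at least $e^{-\tau}$, where $\tau\ge1$. Then, with probability at least $e^{-40\tau}$ over $\xi$,*
$$
\#\{\nu:\|\xi(F_\nu)\|>\eta\}\le 320\,p\,m^{1/5}\tau .
$$

*Proof.* Let $\kappa\neq0$ be a difference of two elements of $P$. Since $|\cos\pi x|\le1-4\|x\|^2$,
$$
\big|\mathbb E\,e^{2\pi i h_\nu\theta}\big|\le\frac{p-2+2|\cos\pi\kappa\theta|}{p}\le\exp\big(-8\|\kappa\theta\|^2/p\big).
$$
Put $q(\xi)=\sum_\nu\|\xi(F_\nu)\|^2$. The map $\kappa\xi$ is again uniform, so Fourier inversion gives $e^{-\tau}\le\mathbb E\,e^{-8q(\xi)/p}$. Hence the set $U=\{q\le p\tau/4\}$ has measure at least $e^{-\tau}-e^{-2\tau}\ge e^{-2\tau}$.

Let $L=\lceil m^{1/10}\rceil$. For independent uniform $\zeta_0,\dots,\zeta_{19}$ in the same group as $\xi$, the set
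$$
S=\{\xi: L^i\xi-\zeta_i\in U\text{ for }0\le i\le19\}
$$
has expected measure at least $e^{-40\tau}$. Fix $\zeta_0,\dots,\zeta_{19}$ for which its measure is at least this, and fix $\xi_0\in S$.

Let $\xi\in S-\xi_0$. The triangle inequality for $\sqrt q$ gives $q(L^i\xi)\le p\tau$ for $0\le i\le19$. So at most $20\cdot4L^2p\tau\le320pm^{1/5}\tau$ indices $\nu$ satisfy $\|L^i\xi(F_\nu)\|\ge1/(2L)$ for some such $i$.

Now $\|\theta\|<1/(2L)$ implies $\|L\theta\|=L\|\theta\|$. Every other index $\nu$ therefore has $L^{19}\|\xi(F_\nu)\|<1/(2L)$, and so $\|\xi(F_\nu)\|<L^{-20}\le\eta$. ∎

### 3.3. The trailing block

**Definition 3.5.** Let $A_1,\dots,A_{2d}$ be a list of integer polynomials. An index $0\le j<t$ is *quiet* for the list if $\|\xi(A_aR_j)\|\le2\eta$ for all $a$. The list is *tame* if every $j<\ell$ is quiet and at most $t/4$ indices are not quiet.

For a fixed list, tameness depends only on $\xi$ and the trailing $t\times t$ block.

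**Lemma 3.6.** *A fixed list of $2d$ linearly independent integer polynomials of degree less than $m/2$ is tame with probability at most $e^{-c_1nd}$.*

*Proof.* For quiet $j$, let $v_j\in[-2\eta,2\eta]^{2d}$ be the real vector representing $(\xi(A_aR_j))_{a=1}^{2d}$. Then
$$
|v_j|^2\le 8d\eta^2\le1/m. \tag{3.4}
$$
We will follow a Gram determinant of these vectors. It starts out not too small, it usually grows by a power of $m$ at each quiet index, and it cannot exceed $1$. Put
$$
\delta=\exp\Big(-\frac{nd}{200m}\Big)\le e^{-d/200}.
$$

*Step 1: the starting value.* Let $\mathcal X$ be the event that some nonzero $b\in\mathbb Z^{2d}$ with $|b|\le1/\delta$ satisfies
$$
\Big\|\xi\Big(R_j\sum_a b_aA_a\Big)\Big\|\le\tfrac12\delta^{1/3}\qquad\text{for all } j<\ell .
$$
Fix $b$ and the matrix. The $\ell$ polynomials appearing here are nonzero and have distinct degrees less than $m$. Their images under $\xi$ are therefore independent and uniform. A union bound over $b$ gives
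$$
\Pr(\mathcal X)\le(3/\delta)^{2d}\delta^{\ell/3}\le\delta^{m/30}=e^{-nd/6000}. \tag{3.5}
$$

Now condition on $\xi$ and on the last $\ell-1$ rows of $\mathbf H_n$, which determine $R_0,\dots,R_{\ell-1}$. We may assume that $\mathcal X$ fails and that every $j<\ell$ is quiet.

We claim that $\mathbf G=\sum_{j<\ell}v_jv_j^T$ has at least $d$ eigenvalues that are at least $\delta^2$. All its eigenvalues are at most $1$ by (3.4), so otherwise
$$\det(\mathbf G+\delta^2\mathbf I)\le(2\delta^2)^d\,2^d=(2\delta)^{2d}.$$
By Minkowski's theorem, a positive definite quadratic form in $k$ variables with determinant $D$ takes a value at most $kD^{1/k}$ at some nonzero integer point. Thus some nonzero $b\in\mathbb Z^{2d}$ would satisfy
$$
\delta^2|b|^2+\sum_{j<\ell}(b\cdot v_j)^2\le4d\delta .
$$
Since $\delta\le e^{-d/200}$ and $d$ is large, this gives $|b|\le1/\delta$ and $|b\cdot v_j|\le\frac12\delta^{1/3}$ for all $j<\ell$. Then $\mathcal X$ would hold, and the claim follows.

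Let $\boldsymbol\Pi$ be a $d\times2d$ matrix whose rows are orthonormal eigenvectors for the $d$ largest eigenvalues of $\mathbf G$. For quiet $j$ put $w_j=\boldsymbol\Pi v_j$. For a set $J$ of quiet indices put
$$\boldsymbol\Gamma_J=\sum_{j\in J}w_jw_j^T.$$
Then $\det\boldsymbol\Gamma_{\{0,\dots,\ell-1\}}\ge\delta^{2d}$. Also, by (3.4), $\det\boldsymbol\Gamma_J\le1$ whenever $\#J\le m$.

*Step 2: there are few gains.* Start with $J=\{0,\dots,\ell-1\}$. Reveal $R_\ell,\dots,R_{t-1}$ in turn, one row of $\mathbf H_n$ at a time. Call a quiet index $j\ge\ell$ a *gain* if, for the current set $J$,
$$w_j^T\boldsymbol\Gamma_J^{-1}w_j\ge m^{1/4},$$
and a *stall* otherwise.

At a gain we add $j$ to $J$. This multiplies $\det\boldsymbol\Gamma_J$ by $1+w_j^T\boldsymbol\Gamma_J^{-1}w_j\ge m^{1/4}$. At all other indices $J$ is unchanged.

Whenever $\#J$ reaches $m$, we replace $J$ by a $d$-element subset of largest determinant. By the Cauchy–Binet formula, this divides the determinant by at most $\binom md\le m^d$. In particular $\boldsymbol\Gamma_J$ stays invertible. Each replacement requires at least $m/2$ new gains.

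If there are $N$ gains in all, then
$$
1\ge\det\boldsymbol\Gamma_J\ge\delta^{2d}\,m^{N/4-2dN/m}\ge\delta^{2d}\,m^{N/5}.
$$
As $d^2\le2m\log m$, this gives
$$
N\le\frac{nd^2}{20\,m\log m}\le\frac n{10}\le\frac t4 .
$$
A tame list therefore has at least $t-\ell-t/4-t/4\ge t/4$ stalls.

*Step 3: stalls are unlikely.* Consider step $j$, and abbreviate $h_k=h_{n-j+1,n-k}$. Condition on the past and also on the $h_k$ with $k\notin J$. By (3.2), this determines the polynomial
$$Y=R_j+\sum_{k\in J}h_kR_k.$$
Let $y\in(-\frac12,\frac12]^{2d}$ represent $(\xi(A_aY))_{a=1}^{2d}$.

If $j$ is quiet, then $v_j+\sum_{k\in J}h_kv_k$ is congruent to $y$ modulo $\mathbb Z^{2d}$. Its coordinates are at most $2\eta(1+Bm)<\frac12$ in absolute value, so it equals $y$. (This is the reason for keeping $\#J\le m$.) Hence
$$
\boldsymbol\Gamma_J^{-1/2}w_j=\boldsymbol\Gamma_J^{-1/2}\boldsymbol\Pi y-\mathbf V(h_k)_{k\in J},
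$$
where $\mathbf V$ has columns $\boldsymbol\Gamma_J^{-1/2}w_k$ for $k\in J$.

We have $\mathbf V\mathbf V^T=\mathbf I_d$ and $m^{1/4}\le\sigma^2d/4$. By Proposition 2.3, a stall has conditional probability at most $2e^{-cd}$. By (2.1) and (3.5), the list is tame with probability at most
$$
e^{-nd/6000}+2^t(2e^{-cd})^{t/4}\le e^{-c_1nd}.
$$
∎

### 3.4. The leading block

**Lemma 3.7.** *Let $\mathcal E$ be the event that $\|\xi(Q_iR_j)\|>\eta$ for at most $nm^{3/4}$ pairs $(i,j)$ with $0\le i<r$ and $0\le j<t$. Then $\Pr(\mathcal E)\le e^{-c_2nd}$.*

*Proof.* Put $\varepsilon=\min\{1/8,\ c_1/(8\log p)\}$ and $s=\lfloor\varepsilon m\rfloor$. The set
$$
\mathcal A=\Big\{\sum_{k<s}(a_k-a_k')Q_k:\ a,a'\in P^s\Big\}
$$
has at most $p^{2s}$ elements, all of degree less than $m/2$. It is independent of $\xi$ and the trailing block.

Let $\mathcal F$ be the event that some list of $2d$ linearly independent elements of $\mathcal A$ is tame. Conditioning on $\mathcal A$ and applying Lemma 3.6 gives
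$$
\Pr(\mathcal F)\le p^{4sd}e^{-c_1nd}\le e^{-c_1nd/2}.
$$
Now condition on $\xi$, the trailing block and the first $s-1$ columns. These determine $\mathcal F$, and we may assume that it fails.

Call a polynomial $F$ *light* if $\|\xi(FR_j)\|>\eta$ for at most $8m^{3/4}$ indices $j<t$. On $\mathcal E$, at most $n/8$ of the polynomials $Q_0,\dots,Q_{r-1}$ are not light. Since $s\le n/8$, at least $n/4$ of $Q_s,\dots,Q_{r-1}$ are then light.

Partition $\mathbb T$ into the arc $\{\|\theta\|\le\eta\}$ and $m^2$ further arcs of length at most $\eta$. The *pattern* of $F$ records which arc contains $\xi(FR_j)$, for each $j<\min(t,m^2)$. The light polynomials have at most $(m^4+1)^{8m^{3/4}}$ patterns in all.

Fix $i$ with $s\le i<r$. Condition further on the first $i-1$ columns and on the entries $h_{k+1,i}$ with $k\ge s$. By (3.1),
$$
Q_i=Y-\sum_{k<s}h_{k+1,i}Q_k
$$
for a fixed polynomial $Y$. Since $Q_0,\dots,Q_{s-1}$ are linearly independent, $Q_i$ takes $p^s$ distinct values with equal probability.

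We claim that at most $p^{2d}$ light values share any one pattern. An affine subspace of dimension $k$ projects injectively onto some $k$ coordinates, so it contains at most $p^k$ points of $P^s$. If the claim failed, there would therefore be affinely independent light values $F_0,\dots,F_{2d}$ with the same pattern. The differences $A_a=F_a-F_0$ would be linearly independent elements of $\mathcal A$.

Every $j<\min(t,m^2)$ is quiet for this list, because the patterns agree. If $t>m^2$, lightness shows that the number of indices that are not quiet is at most
$$(2d+1)\,8m^{3/4}\le m^2/4\le t/4.$$
In either case the list is tame. This contradicts the failure of $\mathcal F$ and proves the claim.

Thus $Q_i$ is light with conditional probability at most
$$
(m^4+1)^{8m^{3/4}}p^{2d-s}\le e^{-d}.
$$
By (2.1), $\Pr(\mathcal E)\le e^{-c_1nd/2}+2^ne^{-nd/4}\le e^{-c_2nd}$. ∎

*Proof of Theorem 3.2.* For bounded $m$, apply Lemma 3.3 at a complex root of $g$.

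For large $m$, put $\tau=c_2nd/80$. Let $\Omega$ be the set of choices of the two diagonal blocks for which $Q_n\equiv f \bmod g$ has conditional probability at least $e^{-\tau}$. For each such choice, (3.3) lets us apply Lemma 3.4 to the polynomials $Q_iR_j$. Since $320pm^{1/5}\tau\le nm^{3/4}$, the event $\mathcal E$ then has conditional probability at least $e^{-40\tau}$. By Lemma 3.7,
$$
\Pr(\Omega)\,e^{-40\tau}\le\Pr(\mathcal E)\le e^{-80\tau}.
$$
Hence $\Pr(Q_n\equiv f\bmod g)\le e^{-\tau}+e^{-40\tau}$, which has the required form. ∎

## 4. Upper Hessenberg Matrices with Several Zero Diagonals

In this section $0\in P$. The family $\mathcal Z_K^{n\times n}(P)$ makes up a proportion at least $p^{-nK}$ of $\mathcal H^{n\times n}(P)$. For large $K$, its characteristic heights are much smaller than the maximal ones found in [5].

**Proposition 4.1.** *Let $K\ge2$. Every matrix in $\mathcal Z_K^{n\times n}(P)$ has characteristic height at most $(2BK)^{2n/K}$. For $1\le m\le n$, the characteristic polynomials of these matrices take at most $(2BK)^{3mn/K}$ values modulo $z^m$.*

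*Proof.* If $n\le K$, the only characteristic polynomial is $z^n$. Let $n>K$, and use the interval expansion from the proof of Proposition 3.1. Only intervals with more than $K$ points contribute.

A contributing family therefore has at most $n/K$ intervals, and its coefficient is at most $B^{n/K}$ in absolute value. It is determined by its set of endpoints, so the number of such families is at most
$$\sum_{a\le2n/K}\binom na\le(eK/2)^{2n/K}.$$
This gives the height bound $T=(2BK)^{2n/K}$. Since $T\ge16$, each coefficient takes at most $2T+1\le T^{3/2}$ values. ∎

**Theorem 4.2.** *Let $P\subset\mathbb Z$ be finite, with $0\in P$ and $\#P\ge2$. For $n\ge2$, the largest set of matrices in $\mathcal H^{n\times n}(P)$ with a common characteristic polynomial makes up a proportion*
$$\exp\big(-\Theta(n^{3/2}\sqrt{\log n})\big)$$
*of the family.*

*Proof.* The upper bound is Theorem 3.2 with $g=z^n$. By Proposition 4.1 and the pigeonhole principle, some polynomial has probability at least $p^{-nK}(2BK)^{-3n^2/K}$. Take $K=\lceil2\sqrt{n\log 2n}\,\rceil$. ∎

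### 4.1. The multiplicity of the eigenvalue zero

The pigeonhole principle does not say which polynomial is popular. For a symmetric population we can name one.

**Theorem 4.3.** *Let $P\subset\mathbb Z$ be finite, with $0\in P$, $P=-P$ and $\#P\ge3$. There are $c,C>0$ such that, for all $1\le m\le n$,*
$$
\exp\big(-Cn\sqrt{m\log2m}\big)\le\Pr\big(z^m\mid Q_n\big)\le\exp\big(-cn\sqrt{m\log2m}\big).
$$
*The lower bound remains true if we also require the diagonal to vanish.*

We need a lemma saying that zero is a fairly likely value of a sum with few possible values. The usual Cauchy–Schwarz argument does not apply directly, because a uniform element of $\{-1,0,+1\}$ is not a difference of two independent, identically distributed variables.

**Lemma 4.4.** *Let $P$ be as in Theorem 4.3, and let $x_1,\dots,x_N$ lie in an abelian group. Suppose that $\sum_\nu h_\nu x_\nu$ takes at most $W$ values as $h$ ranges over $P^N$. Then, for uniform $h$, it vanishes with probability at least $W^{-p}$.*

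*Proof.* Take $u,u'$ as in Proposition 2.4, with $\varepsilon=1/p$. Independently, let $b_1,\dots,b_N$ be independent uniform positive elements of $P$. Put
$$
h_\nu=b_\nu\big(u_\nu-(1-u'_\nu)\big).
$$
Then $h_\nu=0$ with probability $1/p$, and otherwise $h_\nu=\pm b_\nu$ with a fair sign. So $h$ is uniform on $P^N$.

Fix $b$. The map $u\mapsto\sum_\nu b_\nu u_\nu x_\nu$ on $\{0,1\}^N$ takes at most $W$ values, so it is constant on a set $S$ of density at least $1/W$. If $u$ and $\mathbf 1-u'$ both lie in $S$, then $\sum_\nu h_\nu x_\nu=0$. By Proposition 2.4 with $S'=\mathbf 1-S$, this has probability at least $W^{-p}$. ∎

*Proof of Theorem 4.3.* The upper bound is Theorem 3.2 with $g=z^m$ and $f=0$.

For the lower bound, fix $K\ge2$ and put $\omega=3p\log(2BK)/K$. Let $\phi(n,m)$ be the probability that $z^m\mid Q_n$ for a uniform matrix in $\mathcal Z_K^{n\times n}(P)$.

Cut such a matrix as in Proposition 3.1. Its two diagonal blocks are independent and uniform in the corresponding smaller families. Once they are fixed, the corner sum $Q_rR_t-Q_n$ is a linear form in the free corner entries. By Proposition 4.1, it takes at most $(2BK)^{3mn/K}$ values modulo $z^m$. Lemma 4.4 gives
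$$
\Pr\big(Q_n\equiv Q_rR_t \bmod z^m \ \big|\ \text{the diagonal blocks}\big)\ge e^{-\omega mn}. \tag{4.1}
$$

First take $m=n\ge2$, with $r=\lceil n/2\rceil$ and $t=\lfloor n/2\rfloor$. Then (4.1) gives
$$\phi(n,n)\ge\phi(r,r)\,\phi(t,t)\,e^{-\omega n^2}.$$
We have $\phi(1,1)=1$ and $r^2+t^2\le\frac23n^2$. By induction, $\phi(n,n)\ge e^{-3\omega n^2}$ for all $n$.

For $m<n$, cut at $r=m$ instead. This gives
$$\phi(n,m)\ge\phi(m,m)\,e^{-\omega mn}\ge e^{-4\omega mn}.$$

Returning to the whole family, we obtain for all $1\le m\le n$
$$
\Pr\big(z^m\mid Q_n\ \text{ and }\ \mathbf H_n\in\mathcal Z_K^{n\times n}(P)\big)\ge\exp\Big(-nK\log p-\frac{12p\,mn\log(2BK)}{K}\Big).
$$
The choice $K=\lceil2\sqrt{m\log2m}\,\rceil\ge2$ finishes the proof. ∎

### 4.2. Type II stable matrices

By [5], the Type II stable integer matrices are exactly the nilpotent ones.

**Corollary 4.5.** *Let $P$ be as in Theorem 4.3. As $n\to\infty$, the proportion of Type II stable matrices is $\exp(-\Theta(n^{3/2}\sqrt{\log n}))$, both in $\mathcal H^{n\times n}(P)$ and in the zero diagonal family $\mathcal Z_1^{n\times n}(P)$.*

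*Proof.* Take $m=n$ in Theorem 4.3. Both bounds apply to the event that $\mathbf H_n$ is nilpotent and has zero diagonal. Conditioning on a zero diagonal multiplies the probability of this event by $p^n$, which does not affect the order of the exponent. ∎

**Remark 4.6.** When $P=-P$, conjugation by a diagonal sign matrix carries the family with any prescribed $\pm1$ subdiagonal bijectively onto ours [5]. Theorem 4.3 and Corollary 4.5 therefore hold for those subdiagonals too.

Table 1 compares the corollary with the counts computed by Chan et al. [4]. These dimensions are too small to indicate whether the last column converges.

| $n$ | matrices | nilpotent | $-\log(\text{proportion})/(n^{3/2}\sqrt{\log n})$ |
|---|---|---|---|
| 2 | 3 | 1 | 0.47 |
| 3 | 27 | 3 | 0.40 |
| 4 | 729 | 21 | 0.38 |
| 5 | 59,049 | 271 | 0.38 |
| 6 | 14,348,907 | 9,075 | 0.37 |

*Table 1. Nilpotent matrices in $\mathcal Z_1^{n\times n}(\{-1,0,+1\})$.*

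### 4.3. A connection with paperfolding

The lower bound in Theorem 4.3 can fail without symmetry. For $P=\{0,1\}$, any nonzero $h_{i,j}$ creates a directed cycle in a nonnegative matrix, so only one matrix in the family is nilpotent.

It can also fail when $0\notin P$. The next result shows this, and explains the irregular occurrence of nilpotent matrices for $P=\{-1,+1\}$ reported in [5]. The proof reduces the question to Corless's tridiagonal construction [6], which is a form of the folding lemma [13]; see [2].

**Proposition 4.7.** *For $n\ge1$, the family $\mathcal H^{n\times n}(\{-1,+1\})$ contains a nilpotent matrix if and only if $n+2$ is a power of two.*

*Proof.* Given signs $a_1,\dots,a_n$, put $h_{i,j}=a_ia_{i+1}\cdots a_j$. Write (3.1) as $Q_k=zQ_{k-1}-T_k$. For $k\ge2$ we have $T_k=a_k(T_{k-1}+Q_{k-1})=a_kzQ_{k-2}$. Hence
$$
Q_1=z-a_1,\qquad Q_k=z(Q_{k-1}-a_kQ_{k-2})\quad(k\ge2).
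$$

Let $D_k(w)$ be the characteristic polynomial of the $k\times k$ tridiagonal matrix with zero diagonal, unit subdiagonal and superdiagonal $a_1,\dots,a_{k-1}$. Then $D_0=1$, $D_1=w$ and $D_{k+1}=wD_k-a_kD_{k-1}$. Induction gives
$$
Q_n(w^2)=w^{n-1}D_{n+1}(w). \tag{4.2}
$$

Suppose that $D_{n+1}=w^{n+1}$, and consider the folded sequence
$$(a_1,\dots,a_n,1,-1,a_n,\dots,a_1).$$
Expansion along the middle row shows that its tridiagonal matrix has characteristic polynomial
$$wD_{n+1}^2-D_nD_{n+1}+D_{n+1}D_n=w^{2n+3}.$$
Starting from the empty sequence and using (4.2), we obtain nilpotent Hessenberg matrices for $n=2,6,14,\dots$.

Conversely, every matrix in the family is congruent modulo $2$ to the one with all $a_k=1$. For that choice of signs,
$$(x-x^{-1})D_{n+1}(x+x^{-1})=x^{n+2}-x^{-n-2}.$$
By (4.2), the existence of a nilpotent matrix forces
$$
(x+x^{-1})^{n+2}\equiv x^{n+2}+x^{-n-2}\pmod 2 .
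$$
So $\binom{n+2}{k}$ is even for $0<k<n+2$, which holds only when $n+2$ is a power of two. ∎

## 5. Motivating interest in cospectral Bohemians

Exhaustive computations with Bohemians, such as those in [4], can store each characteristic polynomial once, together with the number of matrices that have it. Theorem 4.2 says how large these multiplicities can be. Other work on the upper Hessenberg families has concentrated on the determinant, in particular on its range and maximum [8, 11].

The opposite problem is to produce many *distinct* characteristic polynomials. Abrams, Landau, Pommersheim and Srivastava [1], and then Mérai and Shparlinski [14], did this by varying the corner of a Hessenberg matrix whose other entries are fixed. They exploit the same linearity that appears in (3.3). Counting the integer matrices with a given irreducible characteristic polynomial is classical when the dimension is fixed and the entries grow [7]. Here the entries stay bounded and the dimension grows.

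For tridiagonal matrices with entries in $\{-1,0,+1\}$, Blattner [2] proved that nilpotency is rigid. The unreduced nilpotent matrices all arise by folding, and at most $n$ of them have unit subdiagonal. Corollary 4.5 shows how different the full Hessenberg family is.

For an unstructured random $\pm1$ matrix, the *geometric* multiplicity of the eigenvalue zero is at least $m$ with probability at most $e^{-cnm}$. Rudelson [16] proved this for $m\le c\sqrt n$, and Hunter, Kwan, Sauermann and Sawhney [10] proved it for all $m$. Our matrices are non-derogatory [5], so the geometric multiplicity never exceeds one. The corresponding quantity is the size of the single Jordan block at zero, and Theorem 4.3 gives the order of the logarithm of its tail over the whole range.

Two ingredients of Section 3 have well-known antecedents. Lemma 3.4 is an inverse Littlewood–Offord statement in the spirit of Halász [9] and of Tao and Vu [18]. Bounding the number of large values of $w^T\boldsymbol\Gamma^{-1}w$ by the growth of $\det\boldsymbol\Gamma$ is a standard device in the analysis of recursive least squares [12].

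## 6. Concluding Remarks

Theorem 3.2 bounds the probability of every remainder of the characteristic polynomial, for every finite integer population with at least two elements. Theorem 4.2 shows that the resulting bound on cospectral classes has the right order when $0\in P$. When also $P=-P$, Theorem 4.3 and Corollary 4.5 give matching bounds for each multiplicity of the eigenvalue zero and for Type II stability.

The rate $n\sqrt{m\log m}$ comes from balancing two costs in the exponent. Setting $K$ diagonals to zero costs about $nK$. Prescribing $m$ coefficients afterwards costs about $mn(\log K)/K$. The upper bound says that no other way of choosing the matrices improves on this by more than a constant factor in the exponent.

We have not shown that the ratio in Table 1 has a limit, and the constants in our two bounds are far apart. We also do not know the size of the largest cospectral class when $0\notin P$. In particular, Proposition 4.7 identifies the dimensions in which nilpotent matrices with population $\{-1,+1\}$ exist, but does not count them.
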